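# Parametric Efficiency of Distribution-Free Confidence Sequences for Bounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-assisted confidence sequences use a working model to improve efficiency, while keeping their coverage when the model is wrong. We determine, to first order, exactly how much a working model can achieve. Let $\sigma^2$ be the variance of the observations and $V\le\sigma^2$ the Cramér–Rao bound for their mean in a regular parametric working model. Among confidence sequences valid for all bounded processes with constant conditional mean, the optimal radius under the model is
$$
\sqrt{2\{\sigma^2\log(1/\alpha)+V\log\log n\}/n}.
$$
At a fixed level, a distribution-free confidence sequence can therefore be asymptotically as narrow as the best one that assumes the model. It can beat the usual iterated-logarithm width by an arbitrarily large factor. One procedure attains the bound for countably many models at once and loses nothing to first order when all of them are wrong. We also find the optimal radius when coverage is required only for i.i.d. data. It can be strictly smaller, so that every betting construction needs up to twice as many observations as the optimum. Finally, Kelly betting from a single predictive distribution cannot improve on the rate $\sqrt{\log n/n}$, whatever the predictive. Coverage is nonasymptotic throughout, and the optimal widths are attained in probability.

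## 1 Introduction

An analyst who monitors a stream of bounded observations often has a plausible model for them, but does not want the error guarantee to rest on it. Let $X_1,X_2,\ldots$ take values in $[0,1]$ and have mean $\mu^*$. The guarantee we consider is that of a confidence sequence,
$$
\mathbb P\big(\mu^*\in C_{\alpha,n}\text{ for all }n\ge1\big)\ge1-\alpha ,\tag{1}
$$
which must hold whether or not the model is right.

Kilian, Cortinovis and Caron [16] reconcile the two aims by letting a Bayesian working model choose the stakes of a betting martingale. They prove that any consistent predictive distribution attains the oracle growth rate against each fixed false mean. The empirical distribution is also consistent, so this criterion does not measure what the model contributes. The benefit appears in their experiments. This leaves a basic question: *how narrow can a correct working model make a confidence sequence that must remain valid without it?*

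There are two reasons to expect a small gain. At a fixed sample size, a two-point argument forces a distribution-free interval to have width of order $\sigma/\sqrt n$, however informative the model is. Moreover, model-free confidence sequences already attain the radius $\sqrt{2\sigma^2\log\log n/n}$ of the law of the iterated logarithm (LIL), which is usually regarded as optimal.

We show that the gain can be arbitrarily large. The iterated logarithm pays for a search over the possible distances between $\mu^*$ and a candidate value. An efficient model-based estimator can carry out this search, after which a distribution-free test only has to confirm the answer on fresh observations. The search costs $V\log\log n$ and the confirmation costs $\sigma^2\log(1/\alpha)$.

Write $a=\log(1/\alpha)$ and $\ell=\log\log n$. The table gives the first-order value of $nr^2/2$, where $r$ is the radius.

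| Procedure | $nr^2/2$ | Source |
|---|---|---|
| Model-free LIL constructions | $\sigma^2(a+\ell)$ | [13, 20, 21] |
| Kelly betting from any one predictive, fixed $\alpha$ | at least of order $\log n$ | Proposition 3 |
| Optimal, valid under a constant conditional mean | $\sigma^2a+V\ell$ | Theorems 1 and 3 |
| Optimal, valid for i.i.d. data | $\max\{\sigma^2a,\ V(a+\ell)\}$ | Theorems 2 and 3 |

The paper makes four contributions.

- We construct distribution-free confidence sequences whose iterated-logarithm term carries the parametric Cramér–Rao bound. They are nested intervals and need no grid of candidate means.
- We prove lower bounds with matching constants. They apply to all procedures, including those tuned to a prior density on the model.
- We show that validity under a constant conditional mean has a first-order cost on i.i.d. data. The ratio of sample sizes reaches $2-V/\sigma^2$.
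- We show that no choice of predictive in the framework of [16] attains the optimal rate.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 give the two constructions, and Section 6 the lower bounds. Examples and limitations follow in Sections 7 and 8. All proofs are in the appendix.

## 2 Related work

**Inference assisted by priors and models.** Shortening intervals with prior information while keeping frequentist coverage goes back to Pratt [22]. Sequential versions were developed for Gaussian data in [6], with asymptotic guarantees in [15], and for bounded observations in [16], which is our starting point. At a fixed sample size, uniformly valid intervals have little scope to adapt to a submodel [2, 18]. Point estimators can adapt, as in Hodges' example, at the price of irregular behaviour near the submodel [17]. Our intervals adapt in a similar way, with no loss of coverage.

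**Optimal widths.** Iterated-logarithm confidence sequences originate with Darling and Robbins [8] and Robbins [24]. Versions for bounded data appear in [1, 13, 21, 27]. Shekhar and Ramdas [25] prove an instance-dependent lower bound that corresponds to the term $\sigma^2a$. Farrell [10] showed that the iterated logarithm is necessary in exponential families. Duchi and Haque [9] prove a semiparametric version for deterministic radii, whose constant involves $\sigma^2$ in our setting.

The closest result is that of Orabona [20]. At distance $\delta$ from the null, his optimal mixtures have expected rejection time asymptotic to $2\sigma^2(a+\log\log(1/\delta))/\delta^2$. He proves that this is minimax and derives the corresponding results for widths. His lower bound uses Bernoulli laws, for which $V=\sigma^2$. Our radii agree with this benchmark when $V=\sigma^2$ and improve on it whenever $V<\sigma^2$.

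**Independence and conditional means.** Betting martingales are the admissible e-processes under a constant conditional mean [5]. Recent fixed-sample procedures exploit independence [19, 28]. We are not aware of an earlier first-order separation of the two assumptions for confidence sequences.

**Techniques.** Our first construction combines data splitting [7] with a count of unresolved hypotheses, in the spirit of Holm [12]. The second takes a union over a confidence set for a nuisance parameter, as in Berger and Boos [4]. The lower bounds use the many-scales argument of [9, 10, 20] and Pratt's exchange of the true and tested parameters. The additional ingredient is a null process that changes distribution at a data-dependent time. Proposition 3 is related to Rissanen's prediction bound [23] and to the null bankruptcy of betting strategies [26].

## 3 Background on confidence sequences and working models

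Let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, universally completed. A *procedure* is a family of $\mathcal F_n$-measurable sets $C_{\alpha,n}\subseteq[0,1]$, indexed by $n\ge1$ and $\alpha\in(0,1/4]$. We distinguish two notions of validity.

- A procedure is *i.i.d.-valid* if (1) holds for all i.i.d. sequences in $[0,1]$.
- It is *martingale-valid* if (1) holds whenever $\mathbb E[X_n\mid\mathcal F_{n-1}]=\mu^*$ for all $n$.

Every procedure that inverts betting martingales, including those of [16, 20, 21, 27], is martingale-valid.

**Efficiency.** We assess efficiency for i.i.d. observations from a law $P^*$ with mean $\mu^*$ and variance $\sigma^2>0$. The width $|C|$ of a set is its diameter. Its radius is $R(C)=\sup_{m\in C}|m-\mu^*|$, so $|C|\le2R(C)$. Both are zero for the empty set. Put
$$
a=\log(1/\alpha),\qquad \ell_n=\log\log(n\vee16),\qquad u_n=\sqrt{\ell_n/n}.
$$
Unless stated otherwise, $n\to\infty$ and $\alpha$ may vary with $n$ in any way such that $a=O(\ell_n)$. This includes fixed $\alpha$. Since all such sequences are allowed, the statements are uniform over $a\le A\ell_n$ for each $A$. The notation $Z_n\le b_n+o_P(\ell_n)$ means that $\mathbb P(Z_n>b_n+\varepsilon\ell_n)\to0$ for every $\varepsilon>0$.

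**Working models.** Let $\Theta\subseteq\mathbb R^p$ be open. Let $(P_\theta)_{\theta\in\Theta}$ be mutually absolutely continuous laws on $[0,1]$, with means $\mu(\theta)$ and variances $\sigma_\theta^2$. Suppose that each $\theta$ has a score $g_\theta\in L^2(P_\theta)^p$ with
$$
\frac{dP_{\theta+h}}{dP_\theta}=1+h^\top g_\theta+o(|h|)\quad\text{in }L^2(P_\theta).
$$
We call the model *regular* if the information $I_\theta=\mathbb E_\theta[g_\theta g_\theta^\top]$ is nonsingular, the gradient $\nabla\mu(\theta)=\mathbb E_\theta[Xg_\theta(X)]$ is nonzero, and both are continuous in $\theta$. The Cramér–Rao bound for the mean is then
$$
V_\theta=\nabla\mu(\theta)^\top I_\theta^{-1}\nabla\mu(\theta)\in(0,\sigma_\theta^2].
$$
Given countably many regular models, let $V(P^*)$ be the infimum of $V_\theta$ over all models and parameters with $P_\theta=P^*$. Set $V(P^*)=\sigma^2$ if there are none.

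**Baseline intervals.** Let
$$
w_j=\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)},\qquad j\ge1 .
$$
These weights decrease, sum to one, and satisfy $\log(1/w_j)\sim\log j$. Fix $\rho>1$ and stakes $\lambda_j=\rho^{-j}/2$. For positive weights $\omega_j$ with sum at most one, consider
$$
\Big\{m\in[0,1]:\ \prod_{i=1}^t\{1\pm\lambda_j(X_i-m)\}<\frac{2}{\alpha\omega_j}\ \text{ for all }t\le n,\ j\ge1\text{ and both signs}\Big\}.\tag{2}
$$
Denote this set by $B_{\alpha,n}$ when $\omega_j=w_j$, and by $B^{(k)}_{\alpha,n}$ when $\omega_j=w_{|j-k|+1}/2$. The second choice favours stakes near $\lambda_k$. The following properties are standard in substance; see [13, 21].

**Proposition 1 (Baseline intervals).** *The sets (2) are nested intervals and are martingale-valid. For i.i.d. data, including the case $\sigma^2=0$,*
$$
\tfrac n2R(B_{\alpha,n})^2\le\rho\,\sigma^2(a+\ell_n)+o_P(\ell_n).
$$
*If $k_n=\log_\rho(1/u_n)+O(1)$ is deterministic, then*
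$$
\tfrac n2R(B^{(k_n)}_{\alpha,n})^2\le\rho\,\sigma^2a+o_P(\ell_n).
$$

## 4 Model-assisted confidence sequences under a conditional mean

The construction takes any sequence of $\mathcal F_n$-measurable estimators $\widehat\mu_n$ and constants $v,s>0$ and $\rho>1$. Here $v$ and $s$ are guesses for $V$ and $\sigma^2$. Put
$$
t_j=\lceil\rho^j\rceil,\qquad \delta_j=\sqrt{2v\ell_{t_j}/t_j},\qquad \kappa_j=\min\{1/2,\ \delta_j/s\}.
$$
For each $j\ge1$, proceed as follows.

1. **Propose.** At time $t_j$, propose the lower bound $c_j=\widehat\mu_{t_j}-\delta_j$, clipped to $[0,1]$.
2. **Count.** Let $N_j=1\vee\#\{i\le j: c_i\ge\inf B_{\alpha/2,t_j}\}$. This counts the proposals that the baseline interval has not yet established.
3. **Confirm.** Declare $c_j$ confirmed at the first $n>t_j$ for which
$$
\prod_{i=t_j+1}^n\{1+\kappa_j(X_i-c_j)\}\ge\frac{4}{\alpha w_{N_j}}.\tag{3}
$$

Upper bounds are obtained in the same way from $1-X_i$ and $1-\widehat\mu_n$. The reported set $C_{\alpha,n}$ consists of the points of $B_{\alpha/2,n}$ that satisfy all bounds confirmed by time $n$.

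**Proposition 2 (Confirming an arbitrary estimator).** *This procedure gives nested intervals and is martingale-valid, whatever the estimators. Suppose further that the data are i.i.d. with $0<\sigma^2\le s$, and that for some $V<v$,*
$$
\limsup_{n\to\infty}\frac{|\widehat\mu_n-\mu^*|}{u_n}\le\sqrt{2V}\ \text{ a.s.},\qquad \widehat\mu_n-\mu^*=o_P(u_n).\tag{4}
$$
*Then $\frac n2R(C_{\alpha,n})^2\le\rho\,(sa+v\ell_n)+o_P(\ell_n)$.*

Under (4) the counts $N_j$ are bounded in probability, so the logarithm of the threshold in (3) contains no iterated logarithm. A poor estimator may make many false proposals, in which case the threshold rises and preserves coverage.

It remains to obtain suitable estimators from a model. A *surrogate* is a pair of Borel maps $f:[0,1]\to\mathbb R^p$ and $\varphi:\mathbb R^p\to\mathbb R$, with $f$ bounded. Write $Pf=\int f\,dP$. The surrogate is *correct at $P^*$* if $\varphi(P^*f)=\mu^*$ and $\varphi$ is differentiable at $P^*f$. Its *variance* is then $\operatorname{Var}\{\nabla\varphi(P^*f)^\top f(X_1)\}$.

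For a correct surrogate with variance $V$, the estimator $\varphi(n^{-1}\sum_{i\le n}f(X_i))$ satisfies (4), by the LIL and the central limit theorem. The identity surrogate $f(x)=\varphi(x)=x$ is always correct and has variance $\sigma^2$.

**Lemma 1 (Efficient surrogates).** *Every regular model admits a countable family of surrogates with the following property. For each $\theta$ and $\varepsilon>0$, one member is correct at $P_\theta$ and has variance less than $V_\theta+\varepsilon$.*

Intersecting the resulting intervals, with summable error levels, gives our first main result.

**Theorem 1 (Parametric efficiency with distribution-free coverage).** *For any countable collection of regular models there is a martingale-valid procedure, made of nested intervals, such that for every non-degenerate $P^*$,*
$$
\tfrac n2R(C_{\alpha,n})^2\le\sigma^2a+V(P^*)\,\ell_n+o_P(\ell_n).
$$

For fixed $\alpha$, the radius at $P_\theta$ is thus at most $(1+o_P(1))\sqrt{2V_\theta\log\log n/n}$, at every parameter of every model. Outside the models, the procedure has the usual LIL radius. The width bound at $P_\theta$ also holds under any sequence of laws contiguous to $P_\theta^{n}$, since contiguity preserves convergence in probability.

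## 5 A narrower construction for i.i.d. observations

The construction above spends different observations on proposing and on confirming, which is why the two costs add. With i.i.d. data the same observations can serve both purposes. The reason is that the bias $|\varphi(P^*f)-\mu^*|$ of a surrogate is then a fixed number. A test of the joint hypothesis $(\mu^*,P^*f)=(m,\xi)$ knows this number and can tune its stakes to it.

Fix a surrogate and $\rho>1$. For each $q\in\mathbb Q^p$, form the baseline interval for the mean of $q^\top f(X_i)$, after an affine rescaling to $[0,1]$. Use levels that are fixed multiples of $\alpha$ and sum to $\alpha/3$. Let $D_n$ be the set of $\xi\in\mathbb R^p$ for which every $q^\top\xi$ lies in its interval.

Put $k(d)=1\vee\lceil\log_\rho(1/d)\rceil$ for $d>0$, and $k(0)=1$. Report the convex hull of
$$
\Big\{m\in B_{\alpha/3,n}:\ m\in B^{(k(|\varphi(\xi)-m|))}_{\alpha/3,n}\ \text{ for some }\xi\in D_n\Big\}.\tag{5}
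$$
A countable intersection of such intervals gives the next theorem.

**Theorem 2 (The i.i.d. radius).** *For any countable collection of regular models there is an i.i.d.-valid procedure, made of nested intervals, such that for every non-degenerate $P^*$,*
$$
\tfrac n2R(C_{\alpha,n})^2\le\max\{\sigma^2a,\ V(P^*)(a+\ell_n)\}+o_P(\ell_n).
$$

Both theorems translate into bounds on the expected number of observations.

**Corollary 1 (Sampling effort).** *Let $T_\delta=\inf\{n:|C_{\alpha,n}|\le2\delta\}$ and $\ell=\log\log(1/\delta)$. As $\delta\to0$ with $a=O(\ell)$, the procedure of Theorem 1 satisfies*
$$
\mathbb E\,T_\delta\le\frac{2}{\delta^2}\{\sigma^2a+V(P^*)\ell+o(\ell)\}.
$$
*The procedure of Theorem 2 satisfies the same bound with $\max\{\sigma^2a,V(P^*)(a+\ell)\}$ in place of $\sigma^2a+V(P^*)\ell$.*

## 6 Optimality

A procedure can be tuned to one parameter value or to a sparse set of sample sizes, so a sharp lower bound has to average over both. Fix a regular model and any Lebesgue density $\pi$ on $\Theta$. Draw $\theta$ from $\pi$ and observations i.i.d. from $P_\theta$. Independently, let $n=\lfloor N^U\rfloor$ with $U$ uniform on $(0,1)$. Write $\Pr$ for the joint law, and define
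$$
r^{\rm mg}=\sqrt{\frac{2(\sigma_\theta^2a+V_\theta\ell_n)}{n}},\qquad
r^{\rm iid}=\sqrt{\frac{2\max\{\sigma_\theta^2a,\ V_\theta(a+\ell_n)\}}{n}}.
$$

**Theorem 3 (Matching lower bounds).** *Let $N\to\infty$, let $\alpha=\alpha_N$ satisfy $a=O(\ell_N)$, and fix $\varepsilon>0$. Then*
$$
\Pr\big(|C_{\alpha,n}|<2(1-\varepsilon)\,r\big)\le2\alpha+o(1)
$$
*in each of the following cases:*

1. *the procedure is martingale-valid and $r=r^{\rm mg}$;*
2. *the procedure is i.i.d.-valid and $r=r^{\rm iid}$;*
3. *the procedure satisfies (1) within the model and $r=\sqrt{2V_\theta(a+\ell_n)/n}$.*

The theorem has three consequences.

**The constants are exact.** The density $\pi$ may be supported on any set of positive measure, and $2\alpha\le1/2$. Hence the bounds of Theorems 1 and 2 cannot be reduced by a constant factor on any such set. The lower bound allows the procedure to depend on $\pi$, whereas our constructions do not use it. To first order, the model matters and the choice of prior density within it does not.

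**Distribution-free coverage is free at a fixed level.** For fixed $\alpha$, all three radii are asymptotic to $\sqrt{2V_\theta\ell_n/n}$. By case 3, assuming the model to be true gives no first-order improvement on Theorem 1.

**Betting is suboptimal for i.i.d. data.** Suppose that $V_\theta<\sigma_\theta^2$ and $a/\ell_n\to\gamma\in(0,\infty)$. Then $r^{\rm mg}/r^{\rm iid}$ has a limit greater than one. The limit is largest at $\gamma=V_\theta/(\sigma_\theta^2-V_\theta)$, where
$$
(r^{\rm mg}/r^{\rm iid})^2\to2-V_\theta/\sigma_\theta^2 .
$$
No choice of stakes can close this gap, because every betting procedure is martingale-valid.

We next consider the predictive-assisted sequences of [16]. Given predictable distributions $Q_t$ on $[0,1]$ and $c\in(0,1)$, these use a stake $\lambda_t(m)$ that maximises $\int\log\{1+\lambda(x-m)\}\,Q_t(dx)$ over $[-c/(1-m),c/m]$. They retain $m$ when
$$
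W_n(m)=\prod_{t\le n}\{1+\lambda_t(m)(X_t-m)\}\le1/\alpha .
$$
The same $Q_t$ serves all candidate means.

**Proposition 3 (Limit of a single predictive).** *Fix $\alpha$, $c$ and any sequence of predictives. Draw $\theta$ and the data as above, with $n$ now deterministic. For every $\eta>0$ there is $\kappa>0$ such that the predictive-assisted sets, and their running intersections, satisfy*
$$
\liminf_{n\to\infty}\Pr\big(|C_{\alpha,n}|\ge\kappa\sqrt{\log n/n}\big)\ge1-2\alpha-\eta .
$$

This covers the empirical, parametric, Dirichlet-process and tilted empirical-likelihood predictives of [16]. Asymptotic log-optimality is therefore compatible with a width that exceeds the optimum by an unbounded factor.

Our last result explains how Theorem 1 coexists with the LIL. The variance $\sigma^2$ must reappear at exceptional times, so the radius bounds cannot be made almost sure.

**Proposition 4 (Exceptional times).** *Fix $\alpha$, an i.i.d.-valid procedure and a non-degenerate $P^*$. With probability at least $1-\alpha$,*
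$$
\limsup_{n\to\infty}\frac{R(C_{\alpha,n})}{\sqrt{2\sigma^2\ell_n/n}}\ge1 .
$$

## 7 Examples and extensions

**The beta working model.** The two-parameter beta family used in [16] is regular. At $\mathrm{Beta}(b,b)$, symmetry gives
$$
V=\frac{\operatorname{Cov}(X,\operatorname{logit}X)^2}{\operatorname{Var}(\operatorname{logit}X)}=\frac1{8b^2\psi'(b)},\qquad
\frac V{\sigma^2}=\frac{2b+1}{2b^2\psi'(b)},
$$
where $\psi'$ is the trigamma function. The ratio is $9/\pi^2$ at $b=1$ and $8/\pi^2$ at $b=1/2$. It tends to $1/2$ as $b\to0$.

**Mixtures.** Let $P_\theta=(1-\theta)G_0+\theta G_1$, where $G_0$ and $G_1$ have disjoint supports and distinct means $m_0$ and $m_1$. Then $V_\theta=\theta(1-\theta)(m_1-m_0)^2$. The within-component variance disappears from the iterated-logarithm term, so $V_\theta/\sigma^2_\theta$ can be arbitrarily small.

For instance, take $G_0$ uniform on $[0,1/4]\cup[3/4,1]$, $G_1$ uniform on $[1/2,3/5]$, and $\theta=1/2$. Then $V_\theta/\sigma_\theta^2<0.01$. At a fixed level, the limiting width is less than a tenth of the LIL width.

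**Semiparametric working models.** Proposition 2 accepts any estimator. Suppose that $P^*$ is symmetric and has a positive, continuously differentiable density $p$ near $\mu^*$. The sample median then satisfies (4) with $V=1/\{4p(\mu^*)^2\}$ [3]. The resulting interval still covers the mean when symmetry fails.

**Side information.** The proof of Proposition 2 is unchanged if the filtration includes covariates $Z_i$, with the pairs $(X_i,Z_i)$ i.i.d. in the efficiency statement. In prediction-powered inference, one may take $\widehat\mu_n$ to be the average of bounded predictions $g(Z_i)$. If these have the correct mean, the iterated-logarithm term carries only their variance. If they are biased, coverage is unaffected.

## 8 Discussion and limitations

A correct working model reduces the cost of continuous monitoring to its parametric value and leaves the cost of a small error probability unchanged. Under a constant conditional mean the two costs add, whereas for i.i.d. data they can overlap. Theorems 1–3 give the exact first-order width in both cases.

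The width results are asymptotic, and $\log\log n$ grows slowly. Lower-order terms can dominate at practical sample sizes. We report no experiments and do not claim an improvement over [16] at the sample sizes studied there. The countable intersections are a device for reaching the exact constants; an implementation would use a few components. We have also not treated the regime $\log(1/\alpha)\gg\log\log n$. Finding the second-order terms, where the prior density should enter, remains open.

## References

[1] S. Agrawal and A. Ramdas. Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172, 2026.

[2] T. B. Armstrong and M. Kolesár. Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 2021.

[3] R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 1966.

[4] R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.*, 1994.

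[5] E. Clerico. On the optimality of coin-betting for mean estimation. *Int. J. Approx. Reason.*, 2025.

[6] S. Cortinovis and F. Caron. Confidence sequences with informative, bounded-influence priors. Preprint, 2025.

[7] D. R. Cox. A note on data-splitting for the evaluation of significance levels. *Biometrika*, 1975.

[8] D. A. Darling and H. Robbins. Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci.*, 1967.

[9] J. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. *COLT*, 2024.

[10] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[11] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] S. Holm. A simple sequentially rejective multiple test procedure. *Scand. J. Statist.*, 1979.

[13] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

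[14] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[15] V. Kilian, S. Cortinovis and F. Caron. Anytime-valid, Bayes-assisted, prediction-powered inference. *NeurIPS*, 2025.

[16] V. Kilian, S. Cortinovis and F. Caron. Asymptotically log-optimal Bayes-assisted confidence sequences for bounded means. arXiv:2605.07964, 2026.

[17] L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1953.

[18] M. G. Low. On nonparametric confidence intervals. *Ann. Statist.*, 1997.

[19] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

[20] F. Orabona. Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821, 2026.

[21] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inform. Theory*, 2024.

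[22] J. W. Pratt. Length of confidence intervals. *J. Amer. Statist. Assoc.*, 1961.

[23] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 1984.

[24] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.

[25] S. Shekhar and A. Ramdas. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547, 2023.

[26] H. Wang, S. Agrawal and A. Ramdas. Almost sure null bankruptcy of testing-by-betting strategies. arXiv:2602.08888, 2026.

[27] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

[28] Y. Zhu and J. C. Duchi. Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

## A Proofs

We use Ville's inequality [14] throughout: a nonnegative supermartingale started at one ever reaches $1/\beta$ with probability at most $\beta$.

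### A.1 Proof of Proposition 1

Each product in (2) is monotone in $m$, so the sets are intervals. They are nested by construction. At $m=\mu^*$ each product is a nonnegative martingale. Ville's inequality and a union bound give validity.

For the radius, fix $M<\infty$. Uniformly over $k\le n$, $0\le\lambda\le Mu_n$ and $m\in[0,1]$ with $|m-\mu^*|\le Mu_n$,
$$
\sum_{i=1}^k\log\{1+\lambda(X_i-m)\}=k\Big\{\lambda(\mu^*-m)-\frac{\lambda^2\sigma^2}2\Big\}+o_P(\ell_n).\tag{6}
$$
Indeed, by Taylor's theorem the mean of the sum differs from the main term by $O(nu_n^3)=o(1)$, and its variance is $O(n\lambda^2)=O(\ell_n)$.

Fix $s>\sigma^2$ and $\varepsilon>0$. Put $b=a+(1+\varepsilon)\ell_n$ for the first claim and $b=a+\varepsilon\ell_n$ for the second. Let $\delta=\sqrt{2\rho sb/n}$, which is of exact order $u_n$. Choose $j$ with $\delta/(\rho s)<\lambda_j\le\delta/s$. Then $j=\log_\rho(1/u_n)+O(1)$.

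The log-threshold for this stake is $a+\ell_n+o(\ell_n)$ in the first case and $a+O(1)$ in the second. By (6), the log-wealth at $m=\mu^*-\delta$ is at least
$$
n\lambda_j\delta/2+o_P(\ell_n)\ge b+o_P(\ell_n).
$$
With probability tending to one, this value of $m$ is excluded, and so are all smaller values. If $\mu^*-\delta<0$ there is nothing to exclude. The upper side is symmetric. Letting $s\downarrow\sigma^2$ and $\varepsilon\downarrow0$ completes the proof. ∎

### A.2 Proof of Proposition 2

The sets are intersections of nested intervals with a growing collection of half-lines, so they are nested intervals.

*1. Validity.* Call proposal $j$ false if $c_j>\mu^*$. Let $F_j$ be the number of false proposals among the first $j$; it is $\mathcal F_{t_j}$-measurable. On the event that the baseline always covers $\mu^*$, every false proposal is counted. Hence $N_j\ge F_j$ and, for false $j$, $w_{N_j}\le w_{F_j}$.

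If $j$ is false, the product in (3) is a nonnegative supermartingale from time $t_j$. Conditionally on $\mathcal F_{t_j}$, it reaches $4/(\alpha w_{F_j})$ with probability at most $\alpha w_{F_j}/4$. Distinct false proposals have distinct values of $F_j$. Therefore the probability that the baseline always covers and some false lower bound is confirmed is at most
$$
\frac\alpha4\,\mathbb E\sum_{j}\mathbf 1\{j\text{ false}\}\,w_{F_j}\le\frac\alpha4 .
$$
Adding $\alpha/4$ for the upper bounds and $\alpha/2$ for the baseline proves (1).

*2. Choice of a proposal.* Fix $\varepsilon>0$ and put
$$
b=v\ell_n+s(a+\varepsilon\ell_n),\qquad q=v\ell_n/b .
$$
Since $a=O(\ell_n)$, the fraction $q$ is bounded away from zero. Let $j=j(n)$ be the largest index with $t_j\le qn$. This index is deterministic. We have $t_j\ge(1-o(1))qn/\rho$ and $\ell_{t_j}\sim\ell_n$, so
$$
b+o(\ell_n)\le\tfrac n2\delta_j^2\le\rho b+o(\ell_n).\tag{7}
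$$
In particular, $\delta_j$ has exact order $u_n$. The second condition in (4) gives $\mu^*-c_j=\delta_j+o_P(u_n)$.

*3. The count is bounded.* Let $\zeta=(1-\sqrt{V/v})/2>0$. By the first condition in (4), there is an almost surely finite $i_0$, not depending on $\alpha$ or $n$, such that
$$
c_i\le\mu^*-\zeta\delta_i\qquad\text{for all }i>i_0 .
$$
By Proposition 1 there is a constant $M$ such that $\inf B_{\alpha/2,t_j}\ge\mu^*-M\delta_j$ with probability tending to one. On this event, each counted index $i\in(i_0,j]$ has $\delta_i\le(M/\zeta)\delta_j$. Since $\delta_i/\delta_{i+1}\to\sqrt\rho>1$, the number of such indices is bounded. Thus $N_j=O_P(1)$, and the log-threshold in (3) is $a+O_P(1)$.

*4. Confirmation.* For large $n$ we have $\kappa_j=\delta_j/s$. Apply (6) conditionally on $\mathcal F_{t_j}$, and use $\sigma^2\le s$ and (7). The log-wealth in (3) at time $n$ is at least
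$$
(n-t_j)\frac{\delta_j^2}{2s}+o_P(\ell_n)\ge\frac{(1-q)b}{s}+o_P(\ell_n)=a+\varepsilon\ell_n+o_P(\ell_n).
$$
So $c_j$ is confirmed by time $n$ with probability tending to one. The same holds for the upper proposal. Hence $R(C_{\alpha,n})\le\delta_j+o_P(u_n)$. The claim follows from (7), since $\varepsilon$ is arbitrary. ∎

### A.3 Proof of Lemma 1

Let $f:[0,1]\to\mathbb R^p$ be polynomial with rational coefficients. Let $S\subset\Theta$ be a closed ball with rational centre and radius. The map $\vartheta\mapsto P_\vartheta f$ is continuous, so there is a Borel choice of minimiser $\widehat\theta(\xi)$ of $|P_\vartheta f-\xi|$ over $\vartheta\in S$. Set $\varphi(\xi)=\mu(\widehat\theta(\xi))$. This defines countably many surrogates.

Fix $\theta$. The map $\vartheta\mapsto P_\vartheta f$ has derivative $H=\mathbb E_\theta[fg_\theta^\top]$ at $\theta$. Rational polynomials are dense in $L^2(P_\theta)$, so we may take $f$ as close as we wish to $I_\theta^{-1}g_\theta$. Then $H$ is close to the identity. Choose $S$, with $\theta$ in its interior, small enough that
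$$
|P_\vartheta f-P_\theta f|\ge|\vartheta-\theta|/2\qquad\text{for all }\vartheta\in S.
$$

Let $\xi=P_\theta f+\Delta$. Comparing the minimiser with $\vartheta=\theta$ gives $|\widehat\theta(\xi)-\theta|\le4|\Delta|$. Comparing it with $\vartheta=\theta+H^{-1}\Delta$ shows that the minimum is $o(|\Delta|)$ as $\Delta\to0$. Together these give
$$
\widehat\theta(\xi)=\theta+H^{-1}\Delta+o(|\Delta|).
$$
The surrogate is therefore correct at $P_\theta$, with variance $\operatorname{Var}_\theta\{\nabla\mu(\theta)^\top H^{-1}f\}$. This tends to $V_\theta$ as $f\to I_\theta^{-1}g_\theta$. ∎

### A.4 Proof of Theorem 1

Collect the identity surrogate and the surrogates of Lemma 1 for all the models. Combine each with all rational $v,s>0$ and $\rho>1$, and enumerate the resulting procedures of Section 4. Run the $i$th at level $2^{-i}\alpha$ and intersect the intervals. The result is nested, and it is martingale-valid by a union bound.

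Fix $P^*$ and $\varepsilon>0$. Some component has a correct surrogate with variance below $v$, together with
$$
v\le V(P^*)+\varepsilon,\qquad \sigma^2\le s\le\sigma^2+\varepsilon,\qquad\rho\le1+\varepsilon .
$$
Its level changes $a$ only by a constant. Proposition 2 bounds its radius, and hence that of the intersection. Since $a=O(\ell_n)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 2

We first study (5) for one surrogate. Its endpoints are obtained by projecting Borel sets and are thus universally measurable. The sets are nested because all their ingredients are.

*1. Validity.* Let $P^*$ be any law, with the surrogate correct or not, and put $\xi^*=P^*f$. The index $k^*=k(|\varphi(\xi^*)-\mu^*|)$ is deterministic. With probability at least $1-\alpha$, for all $n$,
$$
\xi^*\in D_n,\qquad \mu^*\in B_{\alpha/3,n},\qquad\mu^*\in B^{(k^*)}_{\alpha/3,n}.
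$$
On this event $\mu^*$ belongs to (5), with witness $\xi^*$.

*2. The range of the surrogate.* Suppose now that the surrogate is correct with variance $V$. Put $r_n=\sqrt{2\rho V(a+\ell_n)/n}$. Apply Proposition 1 to $X_i$ and to the coordinates of $f(X_i)$. There is then a constant $M$ such that, with probability tending to one,
$$
R(B_{\alpha/3,n})\le Mu_n,\qquad\sup_{\xi\in D_n}|\xi-\xi^*|\le Mu_n .
$$
On this event, for any fixed rational $q$ and uniformly over $\xi\in D_n$,
$$
|\varphi(\xi)-\mu^*|\le|q^\top(\xi-\xi^*)|+M|q-\nabla\varphi(\xi^*)|\,u_n+o(u_n).
$$
Apply Proposition 1 to $q^\top f(X_i)$, and then let $q\to\nabla\varphi(\xi^*)$. This gives
$$
\sup_{\xi\in D_n}|\varphi(\xi)-\mu^*|\le r_n+o_P(u_n).
$$

*3. The radius.* Fix $\varepsilon>0$. With probability tending to one, the following holds for every $m$ in (5) with $|m-\mu^*|>r_n+2\varepsilon u_n$. Any witness $\xi$ for $m$ satisfies
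$$
\varepsilon u_n\le|\varphi(\xi)-m|\le M'u_n,
$$
where $M'$ is a constant. The index $k(|\varphi(\xi)-m|)$ therefore lies in a deterministic set of bounded size, whose elements all equal $\log_\rho(1/u_n)+O(1)$.

Apply the second part of Proposition 1 to each element of this set. All such $m$ then satisfy $\frac n2(m-\mu^*)^2\le\rho\sigma^2a+o_P(\ell_n)$. Taking the convex hull does not change the radius. Since $\varepsilon$ is arbitrary, the reported interval satisfies
$$
\tfrac n2R^2\le\rho\max\{\sigma^2a,\ V(a+\ell_n)\}+o_P(\ell_n).
$$
Finally, intersect over surrogates and rational $\rho$ as in Section A.4. ∎

### A.6 Proof of Corollary 1

Let $\Psi$ be $\sigma^2a+V(P^*)\ell$ or $\max\{\sigma^2a,V(P^*)(a+\ell)\}$, according to the procedure. Fix $\varepsilon>0$ and put $n_1=\lceil2(\Psi+\varepsilon\ell)/\delta^2\rceil$. Then $\ell_{n_1}\sim\ell$, so the corresponding theorem gives $\mathbb P(T_\delta>n_1)\to0$.

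Both procedures lie inside a baseline interval whose level is a fixed multiple of $\alpha$. In that interval, choose a stake $\lambda_j\in(\delta/(2\rho),\delta/2]$. Its log-threshold is $O(\ell)$. At $m=\mu^*-\delta$, each log-factor has mean at least $\lambda_j\delta-\lambda_j^2\ge\lambda_j\delta/2$ and range at most $2\lambda_j$.

For a suitable constant $M$ and all $n\ge M\ell/\delta^2$, the log-threshold is below $n\lambda_j\delta/4$. Hoeffding's inequality, applied on both sides, then gives $\mathbb P(T_\delta>n)\le2e^{-n\delta^2/32}$. Summing the tail probabilities,
$$
\mathbb E\,T_\delta\le n_1+\mathbb P(T_\delta>n_1)\,M\ell/\delta^2+O(\delta^{-2})=n_1+o(\ell/\delta^2).
$$
Since $\varepsilon$ is arbitrary, the claim follows. ∎

### A.7 Proof of Theorem 3

**Two likelihood expansions.** Fix $\theta$ and $h\in\mathbb R^p$, and let $\delta\to0$. Under $P_{\theta+\delta h}$, the log-likelihood ratio of $k$ observations against $P_\theta$ has
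$$
\text{mean }\ k\delta^2\{h^\top I_\theta h/2+o(1)\}\quad\text{and variance }\ O(k\delta^2).\tag{8}
$$
To see this, write the one-observation ratio as $1+D$. Its logarithm has mean $\mathbb E_\theta[(1+D)\log(1+D)-D]$. The integrand lies in $[0,D^2]$ and is asymptotic to $D^2/2$ as $D\to0$. Since $D/\delta\to h^\top g_\theta$ in $L^2$, uniform integrability gives the mean. The inequality $(1+D)\log^2(1+D)\le D^2$ gives the variance.

Next, let $P$ have mean $\mu_P$ and variance $\sigma_P^2>0$. For small $|\delta|$ define
$$
P^{[\delta]}(dx)=\{1+\delta(x-\mu_P)/\sigma_P^2\}\,P(dx).
$$
This law has mean $\mu_P+\delta$. Consider the log-likelihood ratio of $k$ observations between $P$ and $P^{[\delta]}$, in either order, under the law in the numerator. By Taylor's theorem it has
$$
\text{mean }\ k\delta^2\{1/(2\sigma_P^2)+o(1)\}\quad\text{and variance }\ O(k\delta^2),\tag{9}
$$
uniformly when $\sigma_P^2$ is bounded away from zero. In both settings, Pinsker's inequality shows that the total variation distance between the two $k$-sample laws tends to zero if $k\delta^2\to0$.

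**The main lemma.** Fix $\theta$ and $h$ with $h^\top\nabla\mu(\theta)\ne0$, and define
$$
v_*=\frac1{h^\top I_\theta h},\qquad s_*=\frac{\sigma_\theta^2}{(h^\top\nabla\mu(\theta))^2}.
$$
The Cauchy–Schwarz inequality gives $v_*\le s_*$.

**Lemma 2 (Testing at many scales).** *Fix $\varepsilon\in(0,1)$ and $A<\infty$. Let $K\to\infty$, $L=\log K$ and $a\le AL$. Let $n_0=1$, and let $n_k\ge L^2n_{k-1}$ be integers for $k=1,\ldots,K$. For $x>0$, put $\delta_k=\sqrt{2x/n_k}$ and $P_k=P_{\theta+\delta_kh}$. Let $\tau$ be a stopping time, and assume one of the following.*

*(i) $\mathbb P(\tau<\infty)\le\alpha$ for all processes with conditional mean $\mu(\theta)$, and $x\le(1-\varepsilon)(s_*a+v_*L)$.*

*(ii) $P_\theta(\tau<\infty)\le\alpha$, and $x\le(1-\varepsilon)v_*(a+L)$.*

*Then, uniformly in $\alpha$, $x$, $(n_k)$ and $\tau$,*
$$
\frac1K\sum_{k=1}^KP_k(\tau\le n_k)\le\alpha+o(1).
$$

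*Proof.* We have $x=O(L)$, and so $\delta_k^2\le n_{k-1}\delta_k^2=O(1/L)$ uniformly in $k$. All error terms below are uniform for this reason. Put $\eta=\varepsilon v_*/(4s_*)$. Under (i),
$$
(1+2\eta)L+\frac{x-v_*L}{s_*}\le a+(1-2\eta)L .\tag{10}
$$
We construct one null law $\mathbb P_0$ and events $E_k\in\mathcal F_{n_k}$, distinguishing two cases.

*Case 1: either (ii) holds, or (i) holds and $x\le(1+2\eta)v_*L$.* Let $\mathbb P_0$ be i.i.d. sampling from $P_\theta$, and let $E_k$ be the whole space. By (8), the log-likelihood ratio of $P_k$ against $\mathbb P_0$ at time $n_k$ is $x/v_*+o_P(L)$ under $P_k$.

We claim that $x/v_*\le a+(1-2\eta)L$. Under (ii) this holds because $2\eta\le\varepsilon$. Under (i), $x/v_*$ is at most the left side of (10). When $x\le v_*L$ this follows from $v_*\le s_*$, and otherwise from the assumption of this case.

*Case 2: (i) holds and $x>(1+2\eta)v_*L$.* Put
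$$
m_k=\lfloor n_k(1+2\eta)v_*L/x\rfloor .
$$
The ratio $m_k/n_k$ is bounded away from zero, so $n_{k-1}<m_k<n_k$ for large $K$. Let $\Lambda_k$ be the log-likelihood ratio of $P_k$ against $P_\theta$ on the first $m_k$ observations. Say that *alarm $k$ rings* if $\Lambda_k\ge(1+\eta)L$. Let $E_k$ be the event that alarm $k$ is the first to ring.

Under $\mathbb P_0$, observations are drawn from $P_\theta$ until the first alarm. If this is alarm $k$, all later observations are drawn from
$$
Q_k=P_k^{[\mu(\theta)-\mu(\theta+\delta_kh)]}.
$$
Every conditional mean under $\mathbb P_0$ equals $\mu(\theta)$.

Under $P_\theta$, Markov's inequality shows that some alarm rings with probability at most $K\cdot K^{-1-\eta}=o(1)$. Under $P_k$, (8) gives $\Lambda_k=(1+2\eta)L+o_P(L)$, so alarm $k$ rings with probability tending to one. The earlier alarms are $\mathcal F_{n_{k-1}}$-measurable, and on that $\sigma$-field $P_k$ and $P_\theta$ differ by $o(1)$ in total variation. Hence $P_k(E_k)\to1$.

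On $E_k$, the log-likelihood ratio of $P_k$ against $\mathbb P_0$ at time $n_k$ is
$$
\Lambda_k+\sum_{i=m_k+1}^{n_k}\log\frac{dP_k}{dQ_k}(X_i).
$$
By (8) and (9), under $P_k$ this equals
$$
(1+2\eta)L+\frac{x-(1+2\eta)v_*L}{s_*}+o_P(L),
$$
which is at most $a+(1-2\eta)L+o_P(L)$ by (10).

*Conclusion.* In either case, let $G_k$ be the event that $E_k$ occurs, $n_{k-1}<\tau\le n_k$, and the log-likelihood ratio at time $n_k$ is at most $a+(1-\eta)L$. The events $G_k$ are disjoint subsets of $\{\tau<\infty\}$. A change of measure gives
$$
\alpha\ge\sum_{k=1}^K\mathbb P_0(G_k)\ge\alpha K^{-(1-\eta)}\sum_{k=1}^KP_k(G_k).
$$
Thus $K^{-1}\sum_kP_k(G_k)\le K^{-\eta}$. Moreover,
$$
P_k(\tau\le n_k)\le P_k(\tau\le n_{k-1})+P_k(G_k)+o(1),
$$
and the total variation bound on $\mathcal F_{n_{k-1}}$ gives $P_k(\tau\le n_{k-1})\le\alpha+o(1)$. Averaging over $k$ proves the lemma. ∎

We now prove the theorem. Fix a small $\varepsilon>0$.

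*1. Localisation.* At any $\theta$, the direction $h=I_\theta^{-1}\nabla\mu(\theta)/V_\theta$ gives $h^\top\nabla\mu(\theta)=1$, $v_*=V_\theta$ and $s_*=\sigma_\theta^2$. By continuity, $\Theta$ can be partitioned into countably many Borel sets, on each of which there are fixed $h$, $v>0$ and $s>0$ with
$$
h^\top\nabla\mu(\theta)>1-\varepsilon,\qquad \frac{V_\theta}{1+\varepsilon}\le v\le v_*,\qquad\frac{\sigma_\theta^2}{1+\varepsilon}\le s\le\min\{s_*,\sigma_\theta^2\}.
$$
By dominated convergence, it suffices to treat a density $\pi$ carried by one of these sets.

In the three cases of the theorem, let $x$ be $1-2\varepsilon$ times, respectively,
$$
sa+v\ell_N,\qquad\max\{sa,\ v(a+\ell_N)\},\qquad v(a+\ell_N).
$$
Put $d_n=\sqrt{2x/n}$. Since $\ell_n\le\ell_N$, we have $d_n\ge r\sqrt{(1-2\varepsilon)/(1+\varepsilon)}$. It is therefore enough to prove
$$
\Pr\big(\inf C_{\alpha,n}>\mu(\theta)-(1-\varepsilon)d_n\big)\le\alpha+o(1),\tag{11}
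$$
together with its analogue for the supremum, and then to take $\varepsilon$ as small as needed. We may discard the event $n<\log N$, whose probability tends to zero. Off this event, $d_n\to0$ uniformly.

*2. The fixed-time case.* Consider case 2, along those $N$ for which $sa\ge v(a+\ell_N)$. Then $a\to\infty$. By (9), the log-likelihood ratio of $P_\theta$ against $P_\theta^{[-d_n]}$ at time $n$ is at most $(1-\varepsilon)a$ with $P_\theta$-probability tending to one. Validity under $P_\theta^{[-d_n]}$ yields
$$
P_\theta\big(\mu(\theta)-d_n\notin C_{\alpha,n}\big)\le\alpha e^{(1-\varepsilon)a}+o(1)=o(1).
$$
Integrating over $\theta$ and $n$ gives (11).

*3. Averaging over sample sizes.* In all remaining cases, put $K=\lfloor\log N/\ell_N\rfloor$, so that $L=\log K\sim\ell_N$. For $z\in[0,1)$ and $k\ge1$, let $n_k=\lfloor e^{(k+z)\ell_N}\rfloor$. For large $N$, Lemma 2 applies to these sample sizes, uniformly in $z$, with
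$$
\tau=\inf\{t:\mu(\theta)\notin C_{\alpha,t}\}.
$$
We use (i) in case 1 and (ii) otherwise.

If $z$ and $k\in\{1,\ldots,K\}$ are uniform, the law of $n_k$ is within $o(1)$ of the law of $n$ in total variation. Hence, for each $\theta$ in the set carrying $\pi$,
$$
\mathbb E_U\,P_{\theta+d_nh}\big(\mu(\theta)\notin C_{\alpha,n}\big)\le\alpha+o(1).\tag{12}
$$

*4. Exchanging the two parameters.* Define
$$
p_n(\vartheta)=P_\vartheta\big(\inf C_{\alpha,n}>\mu(\vartheta)-(1-\varepsilon)d_n\big),
$$
with $p_n=0$ outside $\Theta$. For small $d_n$ we have $\mu(\theta)\le\mu(\theta+d_nh)-(1-\varepsilon)d_n$. So (12) implies $\mathbb E_U\,p_n(\theta+d_nh)\le\alpha+o(1)$.

Integrate this against $\pi$, using dominated convergence for the positive part of the error. Translation is continuous in $L^1$, and so
$$
\Big|\int p_n(\theta+d_nh)\pi(\theta)\,d\theta-\int p_n(\theta)\pi(\theta)\,d\theta\Big|\le\|\pi(\cdot-d_nh)-\pi\|_1\to0 .
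$$
This proves (11). The statement for the supremum follows by using $-h$ and $P_\theta^{[d_n]}$. ∎

### A.8 Proof of Proposition 3

After discarding a set of arbitrarily small prior mass, we can split $\Theta$ into finitely many pieces and treat each separately. We may thus assume that, for fixed $h$ and $M$ and for $\pi$-almost all $\theta$,
$$
h^\top\nabla\mu(\theta)>\tfrac12,\qquad h^\top I_\theta h<M,\qquad\min\{\sigma_\theta^2,\ \mu(\theta),\ 1-\mu(\theta)\}>1/M .
$$
Let $m_t$ be the mean of $Q_t$.

*1. Prediction error.* Fix an integer $k$ and $\zeta>0$, and put $\theta_i=\theta+4i\zeta h/\sqrt t$ for $i=1,\ldots,k$. For large $t$, the events $\{|m_t-\mu(\theta_i)|\le\zeta/\sqrt t\}$ are disjoint. By (8) and Pinsker's inequality, each $P_{\theta_i}^t$ is eventually within $2k\zeta\sqrt M$ of $P_\theta^t$ in total variation. Therefore
$$
\frac1k\sum_{i=1}^kP_{\theta_i}\big(|m_t-\mu(\theta_i)|\le\zeta/\sqrt t\big)\le\frac1k+2k\zeta\sqrt M .
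$$
Choose $k$ and $\zeta$ so that the right side is at most $\eta$. Integrating over $\theta$ and using the $L^1$ continuity of translation gives
$$
\limsup_t\Pr\big(|m_t-\mu(\theta)|\le\zeta/\sqrt t\big)\le\eta .
$$
Apply Markov's inequality to the sum of the indicators of these events, weighted by $1/t$. With probability at least $1-2\eta-o(1)$,
$$
\sum_{t\le n}(m_t-\mu(\theta))^2\ge\tfrac12\zeta^2\log n.\tag{13}
$$

*2. Loss of wealth at the true mean.* Write $\mu=\mu(\theta)$ and $\lambda_t=\lambda_t(\mu)$. For $0\le\lambda\le1/2$, the derivative of the predictive objective is at least $m_t-\mu-2\lambda$. Concavity, and the symmetric bound for negative stakes, give
$$
|\lambda_t|\ge\min\{c,1/2\}\,|m_t-\mu| .
$$
We have $-1\le\lambda_t(X_t-\mu)\le M$. On $[-1,M]$, $\sqrt{1+z}\le1+z/2-c_1z^2$ for some $c_1>0$. Hence
$$
\sqrt{W_n(\mu)}\,\exp\Big\{\frac{c_1}{M}\sum_{t\le n}\lambda_t^2\Big\}
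$$
is a nonnegative supermartingale under $P_\theta$. Together with (13), this gives a constant $\gamma>0$ such that
$$
\Pr\big(W_n(\mu(\theta))>n^{-\gamma}\big)\le2\eta+o(1).\tag{14}
$$

*3. The loss is not recovered.* Put $n_0=\lfloor\sqrt n\rfloor$ and $\delta=2\kappa\sqrt{\log n/n}$, where $4M\kappa^2<\gamma/2$. Consider the event
$$
\Big\{W_{n_0}(\mu)\le n_0^{-\gamma},\ \max_{n_0<t\le n}W_t(\mu)>1/\alpha\Big\}.
$$
By Ville's inequality its $P_\theta$-probability is at most $n_0^{-\gamma}$. By (8), the likelihood ratio of $P_{\theta+\delta h}$ against $P_\theta$ at time $n$ is at most $n^{4M\kappa^2}$, with $P_{\theta+\delta h}$-probability tending to one. The event therefore has vanishing probability under $P_{\theta+\delta h}$ as well.

The two laws differ by $o(1)$ in total variation on $\mathcal F_{n_0}$. Consequently,
$$
P_{\theta+\delta h}\Big(\max_{t\le n}W_t(\mu)>1/\alpha\Big)\le\alpha+P_\theta\big(W_{n_0}(\mu)>n_0^{-\gamma}\big)+o(1).
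$$
Integrate over $\theta$, and use (14) and coverage under $P_{\theta+\delta h}$. With probability at least $1-2\alpha-2\eta-o(1)$, the running intersection contains both $\mu(\theta)$ and $\mu(\theta+\delta h)$. These points are eventually at least $\delta/2$ apart. Translating $\theta$ as before and renaming $\eta$ completes the proof. ∎

### A.9 Proof of Proposition 4

Fix $\varepsilon\in(0,1)$. For large $k$, put
$$
n_k=k^k,\qquad\delta_k=\sqrt{2(1-\varepsilon)\sigma^2\log k/n_k},\qquad Q_k=(P^*)^{[\delta_k]}.
$$
Then $\ell_{n_k}\sim\log k$ and $n_{k-1}\delta_k^2\to0$.

Let $A_k$ be the event that $\mu^*+\delta_k\in C_{\alpha,n_k}$ and that the likelihood ratio of $Q_k$ against $P^*$, on observations $n_{k-1}+1,\ldots,n_k$, is at most $k$. Validity and (9) give $Q_k(A_k)\ge1-\alpha-o(1)$.

Put $q_k=Q_k(A_k\mid\mathcal F_{n_{k-1}})$. The laws $Q_k$ and $P^*$ differ by $o(1)$ in total variation on $\mathcal F_{n_{k-1}}$, so $\mathbb E_{P^*}q_k\ge1-\alpha-o(1)$. A change of measure on the last block gives
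$$
P^*(A_k\mid\mathcal F_{n_{k-1}})\ge q_k/k .
$$

The averages of the $q_k$ with weights $1/k$ lie in $[0,1]$ and tend to zero on the event $\{\sum_kq_k/k<\infty\}$. Their expectations are at least $1-\alpha-o(1)$, so this event has probability at most $\alpha$.

Lévy's extension of the Borel–Cantelli lemma [11] states that adapted events occur infinitely often, almost surely, on the set where their conditional probabilities have an infinite sum. Hence infinitely many $A_k$ occur with probability at least $1-\alpha$. On that event the limit superior in the proposition is at least $\sqrt{1-\varepsilon}$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
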